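# ON THE DIMENSION OF CLUMP BOUNDARIES AND OF VACANT CURVES IN A MULTITYPE BOOLEAN MODEL

Claude

*Autonomous unpublished manuscript*

Hall and Polzehl assigned a dimension to a Boolean model with infinitely many small grains by viewing it at a sequence of resolutions. We study the Hausdorff dimension of the surfaces and curves that the model actually contains. The grains are bounded, each contains a ball of comparable size, and $\lambda_n$ denotes the mean number of grains of size about $2^{-n}$ that cover a point. For isotropic convex grains in $\mathbb R^d$ we show that clump boundaries have locally finite surface measure if $\sum\lambda_n<\infty$. If $\lambda_n\to\lambda$, their union has dimension $d-1+\{\gamma+o(1)\}\lambda/\log2$ as $\lambda\to0$, where $\gamma$ is an explicit isoperimetric ratio. Curves in the vacant set obey a different law. That set contains a nonconstant rectifiable curve if and only if $\sum\lambda_n^2<\infty$, and otherwise it is purely unrectifiable. If $\lambda_n\to\lambda$ and $\lambda>0$ is small, the least dimension of a nondegenerate vacant continuum lies between $1+c\lambda^2$ and $1+C\lambda^2$.

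*AMS subject classifications.* Primary 60D05; secondary 28A75, 28A80, 60K35.

*Key words and phrases.* Hausdorff dimension, Poisson process, random cutout, rectifiability, roughness.

## 1. Introduction

When particles of very different sizes overlap, small ones settle on the edges of large ones, and still smaller ones settle on those. It is natural to expect the resulting clumps to have fractal boundaries. Hermann and Ohser (1993) used superpositions of Boolean models in this way to describe rust.

Hall and Polzehl (1996) analysed planar models in which the intensity of grains larger than $s$ is about $s^{-D}$, with $1<D<2$. They pointed out that Minkowski dimension gives only the value 2 for the total boundary. They then proved that a tube of width $\varepsilon$ about the boundary seen at resolution $\varepsilon$ has area $\varepsilon^{2-D+o(1)}$, and proposed $D$ as the dimension. Their tube surrounds all visible clumps at once, so the result does not say how rough any one clump is.

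We address that question for isotropic convex grains. Throughout the range $1<D<2$ every clump has a boundary of locally finite length. Fractal boundaries do appear at $D=2$, and there we compute their dimension to first order in the intensity. The calculation is valid in any number of dimensions.

We then ask how smooth a curve can be if it need only avoid the grains. The answer is governed by the squares of the intensities. We give a necessary and sufficient condition for the vacant set to contain a rectifiable curve, with no assumption on the regularity or size of the sequence of intensities. The condition is strictly weaker than positivity of the vacant volume. At low constant intensity we also determine, up to constant factors, the amount by which the least dimension of a vacant curve exceeds 1. Thus a planar clump whose boundary has dimension $1+\gamma\lambda/\log 2$, to first order, can be fenced in by a curve of dimension $1+O(\lambda^2)$.

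The model and the theorems are presented in Section 2, and examples in Section 3. Proofs are given in Section 4.

Random cutout sets were studied by Zähle (1984), and their connectivity by Broman and Camia (2010). Nacu and Werner (2011) found the first-order behaviour of the dimension of the vacant carpet in a planar scale-invariant model. For Brownian loops, Sheffield and Werner (2012) identified the outer boundaries of clumps by using conformal invariance. We know of no earlier evaluation of the boundary dimension for convex grains.

Work on vacant curves has mostly concerned Mandelbrot's lattice model. Chayes (1996) showed that crossings have box dimension greater than 1, and Orzechowski (1998) gave an explicit bound. Hausdorff dimension was treated by Broman, Camia, Joosten and Meester (2013), using the method of Aizenman and Burchard (1999). Buczolich, Järvenpää, Järvenpää, Keleti and Pöyhtäri (2021) proved pure unrectifiability. Chayes, Pemantle and Peres (1997) allowed the retention probabilities to vary with scale, and showed that directed crossings require positive area. As far as we know, neither the square-summability criterion nor the order $\lambda^2$ has been obtained before. We make no claim about the lattice model, in which curves can exploit the grid lines.

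## 2. Multitype Boolean models, clump boundaries and vacant curves

### 2.1. The model

Let $d\ge2$, and let $\nu$ be a nonzero measure on $(0,1]$ that is finite away from 0. Take a Poisson process of points $(x,r)$ with intensity $dx\,\nu(dr)$. To each point attach an independent copy of a random connected open set $S$ satisfying
$$B(0,\rho)\subseteq S\subseteq B(0,1), \tag{2.1}$$
where $\rho>0$ is fixed. The sets $x+rS$ are the *grains*. A *clump* is a connected component of their union, and the *vacant set* $\mathcal V$ is the complement of the union.

A grain has *level* $n\ge 0$ if $2^{-n-1}<r\le2^{-n}$. Write $|\cdot|$ for volume, and put
$$v=E|S|,\qquad \lambda_n=v\int_{(2^{-n-1},\,2^{-n}]}r^d\,\nu(dr),\qquad \Lambda_N=\sum_{n\le N}\lambda_n .$$
Let $\mathcal V_N$ be the set left vacant by levels $0,\dots,N$. A point belongs to $\mathcal V_N$ with probability $e^{-\Lambda_N}$. Hence $\mathcal V$ has positive volume if and only if $\sum\lambda_n<\infty$.

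### 2.2. Boundaries of clumps

In this subsection $S$ is convex and its distribution is invariant under rotations. For a convex set $K$, let $a(K)$ be the surface area and $b(K)$ half the mean width. Define
$$\gamma=v^{-1}E\{a(S)b(S)\}-1 .$$
The isoperimetric and Urysohn inequalities give $\gamma\ge d-1$, with equality only when $S$ is almost surely a ball.

Let $\partial_m$ be the union of the boundaries of those clumps that contain a grain of level at most $m$. Put
$$A_m(\varepsilon)=P\{\operatorname{dist}(0,\partial_m)<\varepsilon\}.$$
This is the mean volume, per unit volume of space, of the tube of width $\varepsilon$ about $\partial_m$.

**THEOREM 2.1.** *Assume that $S$ is convex and isotropic. For each $\theta\in(0,1)$ there is $\lambda_*>0$, depending only on $\theta$ and the law of $S$, for which the following hold.*

*(i) Suppose $\lambda_m>0$ and $\lambda_n\le\lambda_*$ for $n>m$. Then there are $c,C>0$ such that, for all $N>m$,*
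$$c\,e^{(\gamma-\theta)\Lambda_N}\le 2^NA_m(2^{-N})\le C\,e^{(\gamma+\theta)\Lambda_N}.$$

*(ii) If $\sum\lambda_n<\infty$ then, with probability 1, the boundary of every clump has finite $(d-1)$-dimensional Hausdorff measure in every bounded set.*

*(iii) Suppose $\limsup\lambda_n<\lambda_*$, and put $\bar\lambda=\liminf\Lambda_N/N$. With probability 1, the union of all clump boundaries has Hausdorff dimension between*
$$d-1+(\gamma-\theta)\bar\lambda/\log2\quad\text{and}\quad d-1+(\gamma+\theta)\bar\lambda/\log2 .$$

Part (i) says that the apparent surface area of the clumps grows roughly as the vacant fraction raised to the power $-\gamma$. In particular, under its hypotheses, $A_m(\varepsilon)/\varepsilon$ stays bounded exactly when the vacant volume is positive.

The constant has a simple interpretation. Grains of scale $r$ cross a flat boundary at a rate proportional to their width $2b(S)r$. On average each exposes half its surface, which produces the term $a(S)b(S)$. Each also hides part of the old boundary, which produces the term $-v$.

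### 2.3. Curves in the vacant set

We now assume only (2.1).

**THEOREM 2.2.** *(i) If $\sum\lambda_n^2=\infty$ then, with probability 1, $\mathcal V$ meets every rectifiable curve in a set of zero length.*

*(ii) If $\sum\lambda_n^2<\infty$ then, with probability 1, $\mathcal V$ contains a nonconstant closed rectifiable curve.*

**THEOREM 2.3.** *There are $\lambda^*,c,C>0$, depending only on $d$ and $\rho$, such that the following hold for $0<\lambda\le\lambda^*$.*

*(i) If $\lambda_n\ge\lambda$ for all large $n$ then, with probability 1, every compact connected subset of $\mathcal V$ with more than one point has Hausdorff dimension at least $1+c\lambda^2$.*

*(ii) If $\lambda_n\le\lambda$ for all large $n$ then, with probability 1, $\mathcal V$ contains a nonconstant closed curve that is Hölder continuous with exponent $(1+C\lambda^2)^{-1}$. Its dimension is therefore at most $1+C\lambda^2$.*

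If $d=2$ and $\sup\lambda_n\le\lambda^*$, the curves in Theorems 2.2(ii) and 2.3(ii) may be chosen to wind around any given bounded set. They can then be chosen to enclose any given clump.

The squares arise as follows. A line meets a grain of level $n$ about once in each length $2^{-n}/\lambda_n$. Stepping aside by $2^{-n}$ over that distance changes the direction by about $\lambda_n$, and so multiplies the length by about $1+\lambda_n^2$. We must show that these detours can be made at all scales simultaneously, and that no curve can do essentially better.

We do not identify a limiting constant in Theorem 2.3. Nor do we evaluate either dimension when the intensity at fine scales is large.

## 3. Examples

In the setting of Hall and Polzehl, with bounded scales and grains as in Section 2.2, $\lambda_n\le2^{-n\{2-D+o(1)\}}$. By Theorem 2.1, each clump boundary has locally finite length, and the clumps containing a grain of a given size contribute only $O(\varepsilon)$ to the mean tube area. The exponent $D$ therefore reflects the abundance of very small clumps.

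In the scale-invariant case $\nu(dr)=\kappa r^{-d-1}dr$ we have $\lambda_n=\kappa v\log2$. The union of the clump boundaries has dimension $d-1+\{\gamma+o(1)\}\kappa v$ as $\kappa\to0$. For unit discs this is $1+\pi\kappa+o(\kappa)$. Table 1 lists some values of $\gamma$.

TABLE 1. *Values of $\gamma$ for randomly oriented grains*

| Disc | Square | Equilateral triangle | Ball ($d=3$) | Cube |
|---|---|---|---|---|
| $1$ | $8/\pi-1$ | $6\sqrt3/\pi-1$ | $2$ | $7/2$ |

Finally, take discs with $\lambda_n=(n+1)^{-\alpha}$. The union of the clump boundaries has dimension 1 for every $\alpha>0$, but there are three regimes.

- If $\alpha>1$, the vacant area is positive and the boundaries have locally finite length.
- If $\frac12<\alpha\le1$, the vacant area is zero and $A_m(\varepsilon)/\varepsilon\to\infty$ for large $m$, yet $\mathcal V$ contains rectifiable curves.
- If $\alpha\le\frac12$, the set $\mathcal V$, and with it every clump boundary, is purely unrectifiable.

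## 4. Proofs of Theorems 2.1–2.3

### 4.1. Preliminaries

Write $\mu$ for the intensity measure of the grains, and $F^t$ for the closed $t$-neighbourhood of a set $F$. A *chain* is a finite sequence of distinct grains, each meeting the next. A dyadic cube of level $n$ has side $2^{-n}$. The letters $c,C$ denote positive constants that may change from line to line.

We use the multivariate Mecke equation and the Harris inequality [Last and Penrose (2018)]. We also use the inequality of van den Berg (1996): the probability that increasing events occur on disjoint sets of Poisson points is at most the product of their probabilities. Our events are increasing limits of events determined by finitely many levels in a bounded region, so that inequality applies.

For convex $S$ we need the following facts [Schneider (2014)].

(a) *Kinematic formula.* Let $K$ be convex with diameter $\Delta$. Averaged over rotations of $S$, the set of $x$ for which $x+rS$ meets $K$ has volume
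$$|S|r^d+a(S)r^{d-1}b(K)+O\Big(\sum_{j=2}^d\Delta^jr^{d-j}\Big).$$

(b) The set of $x$ for which $x+rS$ contains a given ball of radius $\varepsilon$ has volume at least $|S|r^d-a(S)r^{d-1}\varepsilon$.

(c) Almost every $z\in\partial S$ is touched by a ball contained in $S$. Let $e(z)$ be the outward normal there. By the local Steiner formula, the image of $\mathcal H^{d-1}(dz)\,ds$ under $(z,s)\mapsto z+se(z)$, $s>0$, is at most Lebesgue measure.

### 4.2. Upper bounds in Theorem 2.1

Assume $\lambda_n\le\lambda_*$ for $n>m$, and fix a small $\delta>0$. The first lemma uses a recursion like that of Gouéré (2008).

**LEMMA 4.1.** *Let $\lambda_*$ be sufficiently small, depending on $\delta$. Let $n>m$, let $G$ have diameter at most $4\cdot2^{-n}$, and let $t\ge\delta$. The probability that some chain of grains of levels at least $n$ meets $G$ and has diameter at least $t2^{-n}$ is at most $\delta e^{-3t}$.*

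PROOF. Call a cube $Q$ of level $j>m$ *crossed* if a chain of levels at least $j$ meets both $Q$ and the complement of the concentric cube $10Q$. Let $\pi_j$ be the probability of this event. Cubes whose centres are more than 12 side lengths apart in some coordinate are crossed independently.

Suppose $Q$ is crossed and no grain of levels $j,\dots,j+4$ meets $10Q$. Then two such distant cubes of level $j+5$ near $Q$ are crossed. Therefore $\pi_j\le C\lambda_*+C\pi_{j+5}^2$. Discarding all levels beyond a fixed one, using downward induction, and then letting that level increase, we obtain $\pi_j\le2C\lambda_*$.

If $t\ge100\sqrt d$, the chain yields a path of at least $ct$ neighbouring crossed cubes of level $n$, starting at $G$. Counting paths bounds the probability by $C(C\lambda_*^c)^{ct}$.

For smaller $t$, choose $j_0$ with $100\sqrt d\,2^{-j_0}\le\delta$. Either a grain with level in $[n,n+j_0)$ comes within $2^{-n}$ of $G$, or a cube of level $n+j_0$ meeting $G$ is crossed. This has probability at most $C(\delta)\lambda_*$. Both bounds suffice when $\lambda_*$ is small. □

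Let $\tau$ be a random variable with $P(\tau\ge t)=1$ for $t\le\delta$ and $P(\tau\ge t)=\delta e^{-3t}$ for $t>\delta$. Then $E\tau\le2\delta$ and $Ee^\tau\le C$.

Put $\varepsilon=2^{-N}$ and $G_0=B(0,\varepsilon)$, and assign $G_0$ the level $n_0=N+1$. Suppose that $G_0$ meets $\partial_m$. Boundary points of clumps are vacant, so no grain contains $G_0$. By (b), this event has probability at most $Ce^{-\Lambda_N}$.

Moreover, a chain leads from $G_0$ to a grain of level at most $m$. Follow it to the first such grain. Let $G_1,\dots,G_k$ be the grains at which the level attains a new strict minimum below $n_0$, and let $n_1>\dots>n_k$ be their levels. The gap between $G_i$ and $G_{i+1}$, if any, is bridged by grains of levels at least $n_i$. Different gaps use different grains. The Mecke equation, the two correlation inequalities and Lemma 4.1 give
$$A_m(\varepsilon)\le Ce^{-\Lambda_N}W(G_0), \tag{4.1}$$
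where
$$W(G_0)=\sum_{k\ge1}\int\prod_{i=0}^{k-1}P\{\tau\ge2^{n_i}\operatorname{dist}(G_i,G_{i+1})\}\;\mu(dG_1)\cdots\mu(dG_k).$$
The integral is over sequences with strictly decreasing levels, in which only $G_k$ has level at most $m$ and no grain contains $B(0,\varepsilon)$. Define $W(G)$ in the same way for sequences starting from a grain $G$ of level $n(G)>m$.

For such a $G$, or for $G=G_0$, put
$$s=2^{-n(G)},\qquad t=\{\operatorname{dist}(0,G)+\varepsilon\}/s,\qquad \Phi(G)=b(G)+s(4\delta+e^t-1).$$
We shall prove, by induction on $n(G)$, that
$$W(G)\le C_0\exp(\Gamma\Lambda_{n(G)-1})\,\Phi(G),\qquad \Gamma=(1+C\delta)(\gamma+1), \tag{4.2}$$
with $C_0$ independent of $N$.

Fix $\tau$, and let $m<n<n(G)$. Put $\sigma=2^{-n}$ and $x=s/\sigma\le\frac12$. Consider grains $G'$ of level $n$ that come within $s\tau$ of $G$ and do not contain $B(0,\varepsilon)$. Apply (a) to the $s\tau$-neighbourhood of the convex hull of $G\cup\{0\}$, and subtract (b). This gives
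$$\int b(G')\,\mu(dG')\le(\gamma+1)\lambda_n\{b(G)+st+s\tau\}+C\lambda_n xs(1+t+\tau)^d,$$
$$\int\mu(dG')\le C\lambda_n x(1+t+\tau)^d .$$
We have $\sigma\le Cb(G')$. The value $t'$ belonging to $G'$ is at most $x(t+4+\tau)$, so
$$e^{t'}-1\le x(t+4+\tau)e^{(t+4+\tau)/2}.$$
Combining these bounds and averaging over $\tau$, we obtain
$$E\int\Phi(G')\,\mu(dG')\le\Gamma\lambda_n\{b(G)+st+2\delta s\}+C\lambda_nxse^t. \tag{4.3}$$

Similarly, sequences with $k=1$ contribute at most $C_mse^t$ to $W(G)$. Now $\Gamma\lambda_ne^{\Gamma\Lambda_{n-1}}\le e^{\Gamma\Lambda_n}-e^{\Gamma\Lambda_{n-1}}$, and the values of $x$ sum to at most 1. Hence (4.3) and the induction hypothesis give
$$W(G)\le C_mse^t+C_0\exp(\Gamma\Lambda_{n(G)-1})\{b(G)+st+2\delta s+C\lambda_*se^t\}.$$
For some $c(\delta)>0$ and all $t\ge0$ we have $e^t-1-t+2\delta\ge c(\delta)e^t$. So (4.2) follows if $C\lambda_*+C_m/C_0\le c(\delta)$.

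Since $\Phi(G_0)\le C\varepsilon$, results (4.1) and (4.2) prove the upper bound in (i), for small $\delta$. We have not used $\lambda_m>0$.

A maximal $2\varepsilon$-separated subset of $\partial_m$ in a bounded set has expected cardinality at most $C\varepsilon^{-d}A_m(\varepsilon)$. Every clump boundary lies in $\partial_m$ for all large $m$. Fatou's lemma now gives (ii). Applied along a sequence on which $\Lambda_N/N\to\bar\lambda$, it gives the upper bound in (iii).

### 4.3. Lower bounds in Theorem 2.1

We use a second moment argument, as did Nacu and Werner (2011) for the vacant carpet.

Let $\partial^\kappa S$ be the set of boundary points touched by a ball of radius $\kappa$ contained in $S$. For $z\in\partial S$ and a unit vector $e$, put
$$\psi(S,z,e)=\sup_{y\in S}(z-y)\cdot e-\delta .$$
Its average over $e$ is $b(S)-\delta$. With $de$ denoting the uniform distribution, define
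$$\beta=E\int_{\partial^\kappa S}\int\psi(S,z,e)_+\,de\,\mathcal H^{d-1}(dz).$$
By (c), we may choose $\kappa$ so that $\beta\ge(\gamma+1-C\delta)v$. Next choose an integer $J\ge3$ with $2^{1-J}\le\delta/2$ and $25\cdot2^{-J}<\kappa\delta$.

Describe a grain $G$, as seen from a point $x$ outside it, by its scale $r$, its shape $S$, its distance $s$ from $x$, and the point $z\in\partial S$ corresponding to the nearest point of $G$. By (c) there is a translation-invariant weight $\omega(G,x)\in[0,1]$ for which $\omega(G,x)\mu(dG)$ becomes
$$r^{d-1}\nu(dr)\,P(dS)\,\mathcal H^{d-1}(dz)\,ds,\qquad z\in\partial^\kappa S,\ s>0 .$$

Call grains $G_1,\dots,G_k$, with coordinates $(r_i,S_i,z_i,s_i)$ and normals $e_i=e(z_i)$, *admissible for $x$* if:

1. $G_1$ has level $m$, each subsequent level exceeds the previous one by more than $J$, and all levels are at most $N$;
2. $s_i\le r_{i+1}\psi(S_{i+1},z_{i+1},e_i)$ for $i<k$, and $s_k\le2^{-N-J}$;
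3. every other grain of level at most $N$ is at distance more than $\delta r$ from $x$, where $r$ is its scale.

These conditions imply $s_i\le2r_{i+1}$ for $i<k$, and $s_i\le\delta r_i/2$ for all $i$. In particular at most one sequence is admissible. Let $X_N(x)=\prod\omega(G_i,x)$ if there is one, and $X_N(x)=0$ otherwise. Then $X_N\le1$.

An admissible sequence is a chain. To see this, let $p_i$ be the point of $\overline G_i$ nearest to $x$, and let $y$ be a point of $\overline G_{i+1}$ furthest in the direction $-e_i$. By condition 2,
$$(y-p_i)\cdot e_i\le-\delta r_{i+1}+s_{i+1}\le-\delta r_{i+1}/2,\qquad |y-p_i|\le5r_{i+1}.$$
By the choice of $J$, the point $y$ lies in the ball of radius $\kappa r_i$ that touches $G_i$ from inside at $p_i$.

*First moment.* Put $P_N=\exp(-\Lambda_NE|S^\delta|/v)$. Let $Z(i,N)$ be the sum of $\prod_j(\beta\lambda_j/v)$ over all sets of levels in $(i,N]$, including the empty set, whose members differ by more than $J$. Apply the Mecke equation and integrate over $G_1,G_2,\dots$ in turn. By isotropy each normal $e_i$ is uniformly distributed when its turn comes. We obtain the exact formula
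$$EX_N(x)=c_0\,2^{-N}Z(m+J,N)P_N, \tag{4.4}$$
where $c_0>0$ does not depend on $N$.

For $j>i\ge m$,
$$Z(i,j)=Z(i,j-1)+(\beta\lambda_j/v)Z(i,j-J-1),\qquad Z(i,j-1)\le(1+C\lambda_*)^JZ(i,j-J-1).$$
Also $E|S^\delta|\le(1+C\delta)v$. Choosing $\delta$ and then $\lambda_*$ small, we deduce that
$$Z(m+J,n)P_n\ge c\,e^{(\gamma-\theta)\Lambda_n}. \tag{4.5}$$

*Second moment.* Let $m\le n\le N$ and $2^{-n-1}<|x-y|\le2^{-n}$, and suppose both points have admissible sequences. By condition 3, the two sequences agree at levels up to $n-J$. Call the levels above $n+J$ *fine*. No grain of a fine level is within $\delta r$ of both points.

Let $G$ be the last grain in the sequence for $y$ that is not fine. Either $G$ is the last grain of level at most $n-J$ in the sequence for $x$, or it has level between $\max(m,n-J+1)$ and $n+J$ and lies within $C2^{-n}$ of $x$. At most two grains of the latter kind belong to the sequence for $x$, and the $\mu$-measure of all such grains is bounded. So the expected number of candidates for $G$ is bounded.

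Let $r'$ be the scale of the first fine grain for $y$, or put $r'=2^{-N}$ if there is none. Then $0<\operatorname{dist}(y,G)\le2r'$. Since $G$ is convex, the points $y\in B(x,2^{-n})$ with this property occupy volume at most $Cr'2^{-n(d-1)}$.

Retain this restriction on $y$, together with conditions 1–3 at fine levels, and discard all its other restrictions. Condition 3 for $x$ and the retained part of condition 3 for $y$ concern disjoint sets of grains. Integrate over the fine grains for $y$ as in (4.4). The factor $r'$ just found takes the place of the factor supplied by a preceding grain. Thus
$$\int_{2^{-n-1}<|x-y|\le2^{-n}}E\{X_N(x)X_N(y)\}\,dy\le C\,EX_N(x)\,2^{-n(d-1)}\,2^{-N}Z(n+J,N)\,P_N/P_n .$$
Since $Z(m+J,n)Z(n+J,N)\le Z(m+J,N)$, results (4.4) and (4.5) bound the right-hand side by
$$C\{EX_N(x)\}^2\,2^{-n(d-1)}e^{-(\gamma-\theta)\Lambda_n}. \tag{4.6}$$
For $|x-y|\le2^{-N-1}$, the inequality $X_N(y)\le1$ gives the same bound with $n=N$.

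*Passage to the limit.* Suppose $X_N(x_N)>0$ and $x_N\to x$ along a subsequence. Then $x$ is vacant, because the grains are open. Each $x_N$ is within $2^{-N}$ of a clump containing one of finitely many grains of level $m$. Hence $x\in\partial_m$.

Let $U=B(0,2^{-n-1})$. Summing (4.6) over scales and applying the Cauchy–Schwarz inequality gives, for all $N\ge n$,
$$P\Big(\int_UX_N>0\Big)\ge c\,2^{-n}e^{(\gamma-\theta)\Lambda_n}.$$
With at least this probability the event occurs for infinitely many $N$, and then $\overline U$ meets $\partial_m$. This proves the lower bound in (i).

For (iii), choose $m$ as in (i), and let $\mu_N$ have density $X_N/EX_N$ on a ball of diameter $2^{-m}$. Let $0<s<d-1+(\gamma-\theta)\bar\lambda/\log2$; this is less than $d$ when $\lambda_*$ is small. The total mass of $\mu_N$ has constant mean and bounded second moment. By (4.6), $E\iint|x-y|^{-s}\mu_N(dx)\mu_N(dy)$ is bounded as well.

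With positive probability, therefore, a subsequence converges weakly to a nonzero measure of finite $s$-energy carried by $\partial_m$. In that case $\dim\partial_m\ge s$ [Mattila (1995), Chapter 8]. By ergodicity this holds with probability 1. The proof of Theorem 2.1 is complete. □

### 4.4. Proofs of Theorems 2.2(ii) and 2.3(ii)

We adapt the recursion of Chayes, Chayes and Durrett (1988), using long thin cells that record direction as well as position. We work in a fixed plane, and assume for the present that $\sup\lambda_n\le\lambda^*$.

Let $L=2^q$ be a large absolute constant. For $k\in\mathbb Z$ put $w_k=L^{-k}$, and say that a grain has *stage* $k$ if $w_{k+1}<r\le w_k$. Let $\alpha_k$ be the sum of the corresponding $\lambda_n$, so that $\alpha_k=0$ for $k<0$. For a large constant $C_1$ define
$$\phi_k=C_1\sum_j2^{-|k-j|}\alpha_j,\qquad \ell_k=w_k/\phi_k,\qquad \kappa_k=\phi_k/\ell_k .$$
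Then $\frac12\le\phi_{k+1}/\phi_k\le2$ and $\sum\phi_k^2\le C\sum\lambda_n^2$. Also $\phi_k\le C\sup\lambda_n$, which is at most $\frac1{10}$ if $\lambda^*$ is small.

For a unit vector $e$ put $\|y\|_{k,e}=\max(|y\cdot e|/\ell_k,\ |y\cdot e^\perp|/w_k)$. We have
$$\|y\|_{k,e}\le(2/L)\|y\|_{k+1,e},\qquad \|y\|_{k,e'}\le(1+|e-e'|/\phi_k)\|y\|_{k,e}. \tag{4.7}$$

A *cell* of stage $k$ is a pair $(x,e)$. Here $e$ is one of $\lceil2\pi/\phi_k\rceil$ equally spaced directions, and $x\in\ell_k\mathbb Ze+w_k\mathbb Ze^\perp$. By a fixed rule, assign to each point $y$ and unit vector $u$ a cell with $|e-u|\le\phi_k$ and $\|y-x\|_{k,e}\le1$. The *children* of $(x,e)$ are the cells $(x',e')$ of stage $k+1$ with $\|x'-x\|_{k,e}\le10$ and $|e'-e|\le10\phi_k$. Their number is bounded in terms of $L$.

Let the *bad* cells form the smallest family such that $(x,e)$, of stage $k$, is bad in each of these cases:

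- a grain of stage $k$ meets $\{y:\|y-x\|_{k,e}\le10\}$;
- two of its children are bad and have centres with $\|x'-x''\|_{k+1,e}>1000$.

Call the other cells *good*.

By (4.7) and induction, the status of $(x,e)$ depends only on the grains of stages at least $k$ that meet $\{\|y-x\|_{k,e}\le20\}$. For a child, that region lies in $\{\|y-x'\|_{k+1,e}\le420\}$. So the two children in the second case have independent status. The supremum $p_k$ of the probability that a cell of stage $k$ is bad therefore satisfies
$$p_k\le C_2\alpha_k/\phi_k+C_2p_{k+1}^2,$$
where $C_2$ does not depend on $C_1$.

Take $C_1=8C_2^2$. Truncation and downward induction give $p_k\le1/(4C_2)$ for all $k$. For $k<0$ the first term vanishes, so $p_k\to0$ doubly exponentially fast as $k\to-\infty$.

Call a closed $C^2$ curve *$k$-admissible* if its curvature is at most $\kappa_k$ and each of its points, together with the unit tangent, is assigned a good cell of stage $k$. The circle of radius $1/\kappa_k$ about the origin involves at most $C/\phi_k\le C2^{|k|}$ cells when $k<0$. Hence, with probability 1, it is $k$-admissible for all sufficiently negative $k$.

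**LEMMA 4.2.** *A $k$-admissible curve can be changed into a $(k+1)$-admissible curve by moving each point at most $w_k/2$, and multiplying the speed by at most $1+2\phi_k^2$.*

PROOF. Let $f$ be the curve, parametrized by arc length. Let $\mathcal U$ be the set of $s$ at which the assigned cell of stage $k+1$ is bad. Fix $s_0\in\mathcal U$, and let $(x,e)$ be the good cell of stage $k$ assigned at $s_0$. For $|s-s_0|\le\ell_k$ we have $|f'(s)-e|\le2\phi_k$, whence
$$|\{f(s)-f(s_0)\}\cdot e^\perp|\le2\phi_k|s-s_0|,\qquad |\{f(s)-f(s_0)\}\cdot e|\ge|s-s_0|/2. \tag{4.8}$$

Consider a pair $(y,u)$ with $\|y-f(s)\|_{k,e}\le1$ and $|u-f'(s)|\le2\phi_k$ for such an $s$. By (4.7) and (4.8), its cell $(x',e')$ of stage $k+1$ is a child of $(x,e)$, and $\|y-x'\|_{k+1,e}\le13$. Since $(x,e)$ is good, that child can be bad only if
$$\|y-f(s_0)\|_{k+1,e}\le R,\qquad R=1100. \tag{4.9}$$
In particular, points of $\mathcal U$ within $\ell_k$ of $s_0$ are within $2R\ell_{k+1}$ of it.

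Choose a smooth function $h$, with values in $[0,10Rw_{k+1}]$, that equals $10Rw_{k+1}$ on the plateau $|s-s_0|\le2R\ell_{k+1}$ and satisfies
$$|h'|\le\phi_{k+1}/4,\qquad |h''|\le\kappa_{k+1}/4 .$$
It may be taken to vanish for $|s-s_0|\ge C\ell_{k+1}$, with $C$ absolute. We take $L$ so large that $C\ell_{k+1}<\ell_k/2$, $\ 10Rw_{k+1}\le w_k/2$ and $\kappa_k\le\kappa_{k+1}/4$. Replace $f$ by $f+he^\perp$.

On the plateau, the new point differs from $f(s_0)$ by at least $(10R-8R)w_{k+1}$ in the direction $e^\perp$. On the rest of the support it differs by more than $R\ell_{k+1}$ in the direction $e$. The unit tangent has moved by at most $\phi_k$. So (4.9) fails throughout the support, and the new cells there are good.

The new curvature is at most $(\kappa_k+|h''|)/(1-|h'|)^2\le\kappa_{k+1}$. The square of the new speed is $1+2h'f'\cdot e^\perp+h'^2\le1+3\phi_k^2$.

Make this change at each point of a maximal $\ell_k$-separated subset of $\mathcal U$. The supports are disjoint, and the plateaus cover $\mathcal U$. □

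Start from an admissible circle with negative index, and apply the lemma repeatedly, keeping the original parameter. The resulting curves $f_k$ converge to a curve $f$, with $|f-f_k|\le w_k$. Since the cells along $f_k$ are good, $f$ avoids all grains of stage $k$. It is therefore vacant. It also winds once around the concentric disc of half the initial radius, and that radius may be arbitrarily large.

The Lipschitz constant of $f_k$ is at most $C\prod_{j<k}(1+2\phi_j^2)$. If $\sum\lambda_n^2<\infty$ this is bounded, and $f$ is rectifiable. If $\lambda_n\le\lambda$ for large $n$, it is at most $C'L^{C\lambda^2k}$, and so
$$|f(s)-f(s')|\le C'L^{C\lambda^2k}|s-s'|+2L^{-k}.$$
Optimizing over $k$ gives the stated Hölder exponent.

In general, delete finitely many levels so that $\sup\lambda_n\le\lambda^*$. (If no grains remain, use a circle.) With positive probability a curve as above exists in some fixed ball and, independently, no deleted grain meets that ball. Ergodicity completes the proofs. □

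### 4.5. Proof of Theorem 2.2(i)

The use of sums of squared deviations from straightness goes back to Jones (1990). For a Lipschitz function $g:[0,1]\to\mathbb R^{d-1}$ and a dyadic interval $I$, let $\Delta_I$ be the distance between the value of $g$ at the midpoint of $I$ and the mean of its values at the ends. For dyadic $\ell$ define
$$\mathcal E_\ell(g)=\sum_I\min\{\ell/|I|,\ (|I|/\ell)^{1/2}\}\,\Delta_I^2/|I| .$$
The Haar expansion of $g'$ shows that, for every constant vector $z_0$,
$$\sum_\ell\mathcal E_\ell(g)\le C\int_0^1|g'-z_0|^2. \tag{4.10}$$

The *core* of a grain $x+rS$ of level $n$ is $B(x,\rho2^{-n-2})$. Let $\mathcal Z_n$ be the union of these cores. By (2.1),
$$\operatorname{dist}(\mathcal Z_n,\mathcal V_n)\ge\rho2^{-n-2}. \tag{4.11}$$

**LEMMA 4.3.** *Given $K\ge1$ and $0<p\le1$, there are constants $M\ge1$ and $c_1,C>0$ with the following property. Let $r=2^{-n}$ and $0<\lambda\le\min(\lambda_n,1)$. Let $\ell$ be the dyadic number in $[Mr/\lambda,2Mr/\lambda)$, and assume $\ell\le1$. Let $F$ be a closed set independent of the grains of level $n$. Then, with probability at least $1-Cr^{-2d}e^{-1/\ell}$, every $K$-Lipschitz function $g:[0,1]\to[-K,K]^{d-1}$ for which*
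$$\mathcal E_\ell(g)\le c_1\lambda^2\quad\text{and}\quad|\{t:(t,g(t))\in F\}|\ge p$$
*satisfies $|\{t:(t,g(t))\in\mathcal Z_n\cap F^r\}|\ge c_1\lambda$.*

PROOF. Put $N=1/\ell$, and let $u$ be the largest dyadic number with $(K+\sqrt d+4)u\le\rho r/8$. After $M$ has been chosen, we take $c_1$ so small that $\mathcal E_\ell(g)\le c_1\lambda^2$ implies
$$\mathcal E_\ell(g)\le c_2pu^2/\ell^2, \tag{4.12}$$
where $c_2\le1$ is a small absolute constant.

For a dyadic interval $I$ of length $\ell$, let $D_I$ be the greatest distance between $g$ and its chord over $I$.Successive bisection and the Cauchy–Schwarz inequality give
$$D_I^2\le\Big(\sum_{j\ge0}\ \max_{I'\subseteq I,\ |I'|=2^{-j}\ell}\Delta_{I'}\Big)^2\le C\sum_{I'\subseteq I}(\ell/|I'|)^{1/2}\Delta_{I'}^2 .$$
So $\sum D_I^2\le C\ell\,\mathcal E_\ell(g)$. Call $I$ *straight* if $D_I\le u$. By (4.12), all but at most $pN/2$ of the intervals are straight.

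Round the values $g(j\ell)$ to $u\mathbb Z^{d-1}$, and let $z$ be their linear interpolant. We count the possible functions $z$. Each is determined by its two end values and by its vector midpoint deviations $\zeta_I\in(u/2)\mathbb Z^{d-1}$, for $|I|>\ell$. Since $|\zeta_I|\le\Delta_I+\sqrt d\,u$, result (4.12) gives
$$\sum_{|I|>\ell}\Big(\frac{\ell|\zeta_I|}{u|I|}\Big)^2\le2\ell\,\mathcal E_\ell(g)/u^2+CN\le CN .$$
If $|I|=2^j\ell$, the sum of $\exp\{-|\zeta|^2/(4^ju^2)\}$ over the lattice is at most $(C2^j)^{d-1}$. There are $N2^{-j}$ such intervals. The number of functions $z$ is therefore at most
$$Cr^{-2d}e^{CN}\prod_{j\ge1}(C2^j)^{(d-1)N2^{-j}}\le Cr^{-2d}e^{C_3N}, \tag{4.13}$$
where $C_3$ depends only on $d$.

Condition on $F$. Fix $z$, and fix one of the $2^N$ possible collections of straight intervals. Divide these intervals into subintervals $[t,t+u)$. Call a subinterval *live* if $(t,z(t))\in F^{r/2}$, and *hit* if a grain of level $n$ has its centre in $[t,t+u)\times B(z(t),u)$.

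Subintervals are hit independently, each with probability at least $c_3\lambda$. If at least $p/(2u)$ are live, Chernoff's bound shows that at least $c_3\lambda p/(4u)$ live ones are hit, except with probability at most
$$\exp\{-c_3\lambda p/(16u)\}\le\exp(-c_3pMN/16).$$
Choose $M$ so that $c_3pM/16\ge C_3+2$. By (4.13), the conclusion then holds for all choices simultaneously, with the probability claimed in the lemma.

Now take $g$, with its own $z$ and its own straight intervals. Over $[t,t+u)$ its graph stays within $(K+\sqrt d+2)u$ of $(t,z(t))$. Every subinterval over which the graph meets $F$ is therefore live, and there are at least $p/(2u)$ of these. Over a subinterval that is both live and hit, the graph lies in $\mathcal Z_n\cap F^r$. It remains to require $c_1\le c_3p/4$. □

Apart from a set of zero length, a rectifiable curve is contained in countably many Lipschitz graphs over the coordinate axes. By stationarity and countability it suffices to fix an axis, $K$ and $p$, and to show that almost surely no $K$-Lipschitz $g:[0,1]\to[-K,K]^{d-1}$ has $|\{t:(t,g(t))\in\mathcal V\}|\ge p$.

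Put $\lambda_n'=\min(\lambda_n,1)$, and retain only those $n$ with $\lambda_n'\ge2^{-n/2}$. The sum of $\lambda_n'^2$ over these levels still diverges. Apply Lemma 4.3 with $\lambda=\lambda_n'$ and $F=\mathcal V_{n-1}$, writing $\ell_n$ for $\ell$. Since $\ell_n\le2M2^{-n/2}$, the Borel–Cantelli lemma shows that its conclusion holds for all large retained $n$. Suppose that a function $g$ as above exists.

First consider the levels with $\mathcal E_{\ell_n}(g)>c_1\lambda_n'^2$. If $\ell_n=\ell$ then $\lambda_n'$ is within a factor of 2 of $M2^{-n}/\ell$. For each $\ell$, the sum of $\lambda_n'^2$ over these levels is thus bounded by a geometric series, and is at most $C\mathcal E_\ell(g)$. By (4.10), their total contribution is finite.

For each remaining large $n$, the set
$$T_n=\{t:(t,g(t))\in\mathcal Z_n,\ \operatorname{dist}((t,g(t)),\mathcal V_{n-1})\le2^{-n}\}$$
has measure at least $c_1\lambda_n'$. By (4.11), $T_n$ and $T_{n'}$ are disjoint if $n'>n+\log_2(4/\rho)$. So $\sum\lambda_n'$, and with it $\sum\lambda_n'^2$, converges over these levels too. This is a contradiction. □

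### 4.6. Proof of Theorem 2.3(i)

Bishop and Jones (1997) obtained a quadratic bound for sets that are uniformly far from straight. Vacant sets need not be uniform in this way, so we group the scales into blocks and distribute mass in the manner of Aizenman and Burchard (1999). Let $\lambda$ be small, and put
$$J=4\lceil2\log_2(1/\lambda)\rceil,\qquad \xi=c_4\lambda^2J,$$
where $c_4$ is a small constant. We consider only levels beyond which $\lambda_n\ge\lambda$.

*Regular cubes.* Let $Q$ be a cube of level $k$. Magnify space by $2^k$, and take $F=\mathbb R^d$, $p=1$ and a large $K=K(d)$ in Lemma 4.3. Call $Q$ *regular* if the conclusion of the lemma holds:

- for every original level $n\in(k+J/4,k+J/2]$;
- for every coordinate axis;
- over every unit dyadic interval within distance $K$ of the projection of $Q$ on that axis, with the other coordinates measured from the centre of $Q$.

Here $\ell\le2M\lambda$, so $Q$ is irregular with probability at most $q=\lambda^{-C}e^{-c/\lambda}$.

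Consider sequences of cubes $Q_0,\dots,Q_{i-1}$ whose levels satisfy $J\le k_{j+1}-k_j\le2J$, with $Q_{j+1}$ within $8\sqrt d\,2^{-k_j}$ of $Q_j$. For given $Q_0$ there are at most $\lambda^{-Ci}$ of them. The cubes of one sequence depend on disjoint sets of levels. So at least half are irregular with probability at most $2^iq^{i/2}$. By the Borel–Cantelli lemma, with probability 1,
$$\text{for each }Q_0\text{ and all large }i,\text{ every such sequence has at least }i/2\text{ regular cubes.} \tag{4.14}$$

*Gain in one block.* A *piece* of span $D$ is a path that starts at a point $x$ and stops on first reaching a point $y$ at distance $D$ from $x$. Define $k$ by $4\sqrt d\,2^{-k}\le D<8\sqrt d\,2^{-k}$, and put $\eta=2^{-k-J}$. Call the piece regular if the cube of level $k$ containing $x$ is regular.

Suppose the piece lies within distance $\eta$ of $\mathcal V$. Relabelling and reflecting the axes, assume that $y_1-x_1\ge D/\sqrt d$. Let $\Pi$ be the polygon whose vertices are $x$, the first hitting points of the hyperplanes $\{z_1=j\eta\}$ with $x_1<j\eta<y_1$, and $y$. We claim that, for a regular piece,
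$$\operatorname{length}(\Pi)>(1+\xi)D. \tag{4.15}$$

Suppose not. The polygon is the graph of a function $g$ with mean slope $z_0$, where $|z_0|\le\sqrt d$. Strict convexity of $(1+|z|^2)^{1/2}$ gives
$$\int\min(|g'-z_0|^2,\ |g'-z_0|)\le C\xi2^{-k}.$$
Choose a dyadic interval $I\subseteq[x_1,y_1]$ of length $2^{-k}$. Let $H\subseteq I$ be the relatively open set where the uncentred maximal function of $|g'-z_0|\,1\{|g'-z_0|>1\}$ exceeds 1. The maximal inequality gives $|H|\le C\xi2^{-k}$.

Off $H$, the function $g(t)-z_0t$ is 2-Lipschitz. Interpolate it linearly across the components of $H$, using a constant on a component that contains an end of $I$. This yields a $K$-Lipschitz function $\tilde g$, equal to $g$ off $H$, with
$$\int_I|\tilde g'-z_0|^2\le C\xi2^{-k}.$$

The $J/4$ levels in the definition of regularity have distinct values of $\ell$. By (4.10), after magnification one of them satisfies $\mathcal E_\ell(\tilde g)\le C\xi/J\le c_1\lambda^2$, provided $c_4$ is small. For that level $n$, the graph of $\tilde g$ lies in $\mathcal Z_n$ over a set of measure at least $c_1\lambda2^{-k}$.

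On the other hand, $|g'-z_0|\le1$ almost everywhere off $H$. There the graph is within $C\eta$ of a vertex of $\Pi$, and hence of $\mathcal V$. Since $n\le k+J/2$, result (4.11) shows that it avoids $\mathcal Z_n$. Therefore $c_1\lambda\le C\xi$, which is false for small $\lambda$. This proves (4.15).

*Subdivision.* The vertices of $\Pi$ divide the piece into subpaths. Discard the first and the last if their chords are shorter than $\eta$. Every remaining subpath has a chord of length $D'\ge\eta$. It contains $\lceil D'/\eta\rceil$ consecutive pieces of span $D'/\lceil D'/\eta\rceil\in[\eta/2,\eta]$, and we call all these pieces the *children*. Whether or not the original piece is regular, its children have total span at least $(1-2^{-J})D$. If it is regular, their total span is at least $(1+\xi-2^{-J})D$.

*Covers.* Let $\Gamma\subseteq\mathcal V$ be compact and connected, with distinct points $x_0,y_0$. Take any finite cover of $\Gamma$ by open balls. By connectedness there is a polygonal path from $x_0$ to $y_0$, with vertices in $\Gamma$, whose edges lie in distinct balls of the cover. It suffices to bound $\sum|\sigma|^s$ from below, uniformly over covers, where the sum is over the edges, $|\sigma|$ is length, and $s=1+c\lambda^2$.

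Start from the initial piece of a fixed small span $D_0\le|x_0-y_0|$. Call a piece *terminal* if it overlaps an edge longer than its own $\eta$. A piece that is not terminal lies within $\eta$ of $\mathcal V$, and we replace it by its children. The process stops after finitely many generations.

Give the initial piece mass 1, and divide the mass of each piece among its children in proportion to their spans. The cubes along each line of descent form a sequence of the kind considered in (4.14). Since $2^{-J}\le\lambda^8$, a piece of span $D$ in generation $i$ has mass at most
$$C'D(1+\xi/4)^{-i/2},$$
where $C'$ is random but does not depend on the cover. Also $D\ge D_02^{-2Ji-1}$. The mass is therefore at most $C''D^s$, with $s=1+c\,\xi/J=1+cc_4\lambda^2$.

Assign each terminal piece to an edge $\sigma$ that makes it terminal. Its span is at most $C(\lambda)|\sigma|$. The terminal pieces do not overlap as subpaths. Those contained in $\sigma$ have total span at most $|\sigma|$, and at most two others overlap $\sigma$. So the pieces assigned to $\sigma$ satisfy $\sum D^s\le C(\lambda)|\sigma|^s$.

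The terminal masses sum to 1. Hence $\sum|\sigma|^s\ge1/\{C''C(\lambda)\}$, and $\mathcal H^s(\Gamma)>0$. □
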